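# Supermodular constraints on diamonds: a short proof of the cubic bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krokhin and Larose proved that the weighted maximum constraint satisfaction problem, with 0-1 predicates that are supermodular on a diamond lattice $\mathcal L$, can be solved in time $O(n^3|\mathcal L|^3+q^3)$, where $n$ is the number of variables and $q$ the number of constraints. We give a short proof of this theorem that needs no classification of the predicates. One use of the modular law reduces the problem to finding a heaviest independent set in a bipartite graph with at most $2q$ vertices. The proof, and the time bound, apply to every finite lattice that is modular and relatively complemented.

**Keywords:** supermodular predicate, diamond, modular lattice, minimum cut, constraint satisfaction.

**AMS subject classification:** 90C27, 68Q25, 06C20.

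## 1 Introduction

Supermodularity on a lattice is a principal source of tractable cases of the maximum constraint satisfaction problem, Max CSP [2]. When the lattice is distributive, tractability follows from algorithms for minimizing submodular set functions. Other lattices require further ideas.

Krokhin and Larose [8] obtained two kinds of results for such lattices. First, they showed that Mal'tsev products and homomorphic images preserve tractability of supermodular maximization in the oracle model. Those proofs are already short, and we do not simplify them. Second, they gave a cubic-time algorithm for supermodular constraints on diamonds, which these constructions cannot reach from distributive lattices. This result, Theorem 5.5 of [8], accounts for most of the technical work in that paper, and it is our subject.

The original proof sorts the supermodular predicates on a diamond into six types, builds a network with vertices for both constraints and variables, and checks the types against a minimum cut. We keep only the opening observations of that proof, which we reprove in Lemma 4.1. The rest of the classification, the vertices for variables and the case analysis are replaced by Lemma 4.2, whose proof takes three lines. The only result that we use without proof is that minimum cuts can be found in cubic time.

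## 2 Supermodularity and lattices

All lattices in this paper are finite. We write $\sqsubseteq$, $\sqcap$ and $\sqcup$ for the order, meet and join of a lattice $\mathcal L$, and $0_{\mathcal L}$ and $1_{\mathcal L}$ for its bottom and top. The power $\mathcal L^n$ is ordered coordinatewise, with bottom $\mathbf 0$ and top $\mathbf 1$. A *sublattice* is a subset, possibly empty, that is closed under $\sqcap$ and $\sqcup$.

**Definition 2.1** *A predicate $f:\mathcal L^n\to\{0,1\}$ is* supermodular *on $\mathcal L$ if all $\mathbf x,\mathbf y\in\mathcal L^n$ satisfy*
$$f(\mathbf x)+f(\mathbf y)\le f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y).$$
*The set of these predicates, of all arities, is denoted by* $\mathrm{Spmod}_{\mathcal L}$.

**Definition 2.2** *A lattice is* relatively complemented *if, whenever $u\sqsubseteq x\sqsubseteq v$, there is an $x'$ with $x\sqcap x'=u$ and $x\sqcup x'=v$. It is* modular *if, for all $p$ and all $x\sqsubseteq y$,*
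$$(x\sqcup p)\sqcap y=x\sqcup(p\sqcap y).\tag{1}$$

Both properties pass from $\mathcal L$ to $\mathcal L^n$, one coordinate at a time.

**Example 2.3** The *diamond* $\mathcal M_t$, $t\ge3$, consists of a bottom $0$, a top $1$, and $t$ pairwise incomparable atoms between them. It is relatively complemented: if $x$ is one of $u,v$, take the other for $x'$, and otherwise $x$ is an atom and any other atom will do. It is also modular: $x\sqsubseteq y$ forces $x=y$, $x=0$ or $y=1$, and then both sides of (1) equal $x$, $p\sqcap y$ or $x\sqcup p$, respectively. $\square$

## 3 Maximum constraint satisfaction

**Definition 3.1** *Let $\mathcal F$ be a finite set of predicates on $\mathcal L$. An instance of* Max CSP($\mathcal F$) *has variables $x_1,\dots,x_n$ and $q\ge1$ constraints with positive integer weights $\rho_1,\dots,\rho_q$. Each constraint applies a predicate from $\mathcal F$ to a list of variables, with repetitions allowed. The task is to find a tuple in $\mathcal L^n$ that maximizes the total weight of the constraints taking the value 1.*

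We regard the $i$-th constraint as a predicate $f_i$ on all of $\mathcal L^n$. Selecting and repeating coordinates commutes with $\sqcap$ and $\sqcup$, so every $f_i$ is supermodular when $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$. In running times, we count one step for evaluating a constraint, for an operation or comparison in $\mathcal L$, and for an arithmetic operation on weights.

Several later results imply that these problems are solvable in polynomial time on diamonds. Thapper and Živný [11] showed that a linear programming relaxation is exact for supermodular constraints on any finite lattice. In the oracle model, Kuivinen [9] gave a pseudo-polynomial algorithm for diamonds, Fujishige et al. [4] a polynomial one, and Mizutani [10] a strongly polynomial one for all modular lattices. These results cover more general objective functions. However, they rely on linear programming or the ellipsoid method, and they do not give the cubic bound. We use none of them, and need only the following.

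**Theorem 3.2 ([5])** *A minimum $(s,t)$-cut in a digraph with $k$ vertices and non-negative arc capacities can be found in $O(k^3)$ steps.*

Some ingredients of our reduction have earlier sources. Giving each constraint two vertices follows the networks of [2, 8]. Expressing an optimum as a heaviest independent set in a *conflict graph* is a standard device for pseudo-Boolean functions [3], and Billionnet and Minoux [1] used bipartite conflict graphs for supermodular cubic functions. Repeatedly raising an assignment until it satisfies a family of meet-closed constraints is the familiar algorithm for Horn clauses (compare [6]). What we add is the observation that, on a modular lattice, this raising cannot break the other chosen constraints.

## 4 Max CSP on diamonds and related lattices

Throughout this section, up to Remark 4.4, $\mathcal L$ is modular and relatively complemented.

### 4.1 Two lemmas on supermodular predicates

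For $X\subseteq\mathcal L^n$, define
$$X^-=\{\mathbf x\mid \mathbf u\in X\text{ for all }\mathbf u\sqsubseteq\mathbf x\},\qquad X^+=\{\mathbf x\mid \mathbf v\in X\text{ for all }\mathbf v\sqsupseteq\mathbf x\}.$$
These are the largest down-set and the largest up-set contained in $X$. Note that $X^-\ne\emptyset$ exactly when $\mathbf 0\in X$, and $X^+\neq\emptyset$ exactly when $\mathbf 1\in X$.

The first lemma is essentially the beginning of the proof of Theorem 5.2 in [8]; see also [7] for relatively complemented lattices.

**Lemma 4.1** *Let $X=f^{-1}(1)$, where $f$ is a supermodular predicate on $\mathcal L^n$. Then*

1. *$X$ is a sublattice;*
2. *$X=X^-\cup X^+$;*
3. *$X^-=X^-(1)\times\dots\times X^-(n)$, where $X^-(k)$ is the set of all $d\in\mathcal L$ such that the tuple with $d$ in position $k$ and $0_{\mathcal L}$ elsewhere lies in $X^-$. The dual statement holds for $X^+$.*

**Proof:** (1) If $\mathbf x,\mathbf y\in X$, then $f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\ge2$.

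(2) Suppose that $\mathbf x\in X$ lies in neither set. Then $\mathbf u\sqsubseteq\mathbf x\sqsubseteq\mathbf v$ for some $\mathbf u,\mathbf v\notin X$. A relative complement $\mathbf x'$ gives $1\le f(\mathbf x)+f(\mathbf x')\le f(\mathbf u)+f(\mathbf v)=0$, a contradiction.

(3) Since $X^-$ is a down-set, it is contained in the product, and the product is a down-set too. Each tuple in the product is a join of $n$ members of $X^-$, so it lies in $X$ by (1). Hence the product is contained in $X^-$. The proof for $X^+$ is dual. $\square$

If $Y$ is a sublattice containing $\mathbf 1$, then every tuple $\mathbf x$ has a least member of $Y$ above it, namely the meet of all such members. We denote it by $\mathrm{cl}_Y(\mathbf x)$.

**Lemma 4.2** *Let $X$ and $Y$ be sublattices of $\mathcal L^n$ with $X^-\cap Y^+\ne\emptyset$. If $\mathbf x\in X$, then $\mathrm{cl}_Y(\mathbf x)\in X$.*

**Proof:** Let $\mathbf p\in X^-\cap Y^+$ and $\mathbf y=\mathrm{cl}_Y(\mathbf x)$. Since $\mathbf p\in Y^+$, we have $\mathbf x\sqcup\mathbf p\in Y$, and so $\mathbf x\sqsubseteq\mathbf y\sqsubseteq\mathbf x\sqcup\mathbf p$. By modularity,
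$$\mathbf y=(\mathbf x\sqcup\mathbf p)\sqcap\mathbf y=\mathbf x\sqcup(\mathbf p\sqcap\mathbf y).$$
Since $\mathbf p\in X^-$, this is a join of two members of $X$. $\square$

### 4.2 The cubic algorithm

**Theorem 4.3** *Let $\mathcal L$ be a diamond or, more generally, a finite relatively complemented modular lattice, and let $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$. An optimal assignment for an instance of* Max CSP($\mathcal F$) *with $n$ variables and $q$ constraints can be found in $O(n^3|\mathcal L|^3+q^3)$ steps.*

**Proof:** Let $X_i=f_i^{-1}(1)$ for $1\le i\le q$.

*Construction.* Define a vertex-weighted bipartite graph $G$ as follows.

- There is a vertex $i^-$ whenever $X_i^-\ne\emptyset$, and a vertex $i^+$ whenever $X_i^+\ne\emptyset$. Each has weight $\rho_i$.
- The vertices $i^-$ and $j^+$ are adjacent if $i=j$ or $X_i^-\cap X_j^+=\emptyset$.

We show that the optimum of the instance is the maximum weight of an independent set in $G$.

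*From assignments to independent sets.* Let $\mathbf x\in\mathcal L^n$. For each $i$ with $\mathbf x\in X_i$, use Lemma 4.1(2) to choose one sign $\sigma$ with $\mathbf x\in X_i^\sigma$, and take the vertex $i^\sigma$. The chosen vertices have distinct indices, and the corresponding sets all contain $\mathbf x$. So they form an independent set whose weight is the value of $\mathbf x$.

*From independent sets to assignments.* Let $\{i^-\mid i\in A\}\cup\{j^+\mid j\in B\}$ be independent. Start with $\mathbf x=\mathbf 0$ and run the following loop:
$$\text{while }\mathbf x\notin X_j\text{ for some }j\in B,\text{ replace }\mathbf x\text{ by }\mathrm{cl}_{X_j}(\mathbf x).$$
Initially $\mathbf x\in X_i$ for every $i\in A$. By Lemma 4.2 this remains true, because $X_i^-\cap X_j^+\ne\emptyset$ for all $i\in A$ and $j\in B$. Each round raises some coordinate, so there are at most $N=n|\mathcal L|$ rounds. The final tuple satisfies every constraint in $A\cup B$. Since $A$ and $B$ are disjoint, its value is at least the weight of the independent set.

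Thus the loop turns a heaviest independent set into an optimal assignment.

*Running time.* First compute the factors in Lemma 4.1(3). The set $X_i^-(k)$ is determined by the values of $f_i$ on the $|\mathcal L|$ tuples that equal $0_{\mathcal L}$ outside position $k$. It can therefore be found in $O(|\mathcal L|^2)$ steps, and dually so can $X_i^+(k)$. Two products intersect exactly when their factors intersect in every position, so $G$ can be built in $O(qN^2+q^2N)$ steps.

A heaviest independent set is found by the usual reduction to minimum cut. Direct each edge of $G$ from $i^-$ to $j^+$, with infinite capacity. Add a source $s$ and a sink $t$, with arcs $s\to i^-$ of capacity $\rho_i$ and $j^+\to t$ of capacity $\rho_j$. A cut with source side $S$ is finite exactly when $\{i^-\mid i^-\in S\}\cup\{j^+\mid j^+\notin S\}$ is independent, and its capacity is then the weight of the remaining vertices of $G$. By Theorem 3.2, this stage takes $O(q^3)$ steps.

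In each round of the loop, $q$ evaluations suffice to find $j$. As $\mathbf x\notin X_j$, no tuple above $\mathbf x$ lies in $X_j^-$. By Lemma 4.1(2) and (3), the $k$-th coordinate of $\mathrm{cl}_{X_j}(\mathbf x)$ is therefore the meet of the members of $X_j^+(k)$ above $x_k$. So a round takes $O(q+N)$ steps.

The total is $O(qN^2+q^2N+q^3)$, which is $O(N^3+q^3)$. $\square$

**Remark 4.4** The reduction can fail without modularity. Take the lattice of subsets of $\{a,b,c,d\}$ of size other than three, which is relatively complemented. Impose on a single variable the four constraints
$$\begin{aligned}X_1&=\{\emptyset,a,b,c,ab,ac,bc,abcd\},& X_2&=\{\emptyset,c,d,cd\},\\ X_3&=\{\emptyset,ab,cd,abcd\},& X_4&=\{c,ac,bc,cd,abcd\}.\end{aligned}$$
Each is a sublattice with $X_i=X_i^-\cup X_i^+$, and this implies supermodularity. The elements $ab$, $c$ and $cd$ show that $\{1^-,2^-,3^+,4^+\}$ is independent. Yet no element satisfies all four constraints, since $X_2\cap X_4=\{c,cd\}$, $c\notin X_3$ and $cd\notin X_1$.

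## 5 Conclusion

We have derived the theorem of Krokhin and Larose on diamonds, with its original time bound, from two properties of these lattices. Relative complements split each constraint into a down-set and an up-set. Modularity ensures that a family of constraints can be satisfied simultaneously as soon as each chosen down-set meets each chosen up-set. Since nothing else about diamonds is used, the algorithm also applies, for example, to the lattice of subspaces of any finite vector space.

The proof depends on each constraint being a weighted 0-1 predicate, and it gives no algorithm for a general supermodular function presented by an oracle. That problem is tractable on modular lattices, and is reported in [10] to be open for arbitrary finite lattices.
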